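# Optimal screening of new inmates and the direction of the epidemic bifurcation: two switches near threshold, chattering in a tuberculosis model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which disease models share the all-or-nothing optimal entry screening known for the scalar SIS prison model. We first consider compartmental models of any dimension near the epidemic threshold. There $\mathcal R_0-1$ and the prevalence are of order $\varepsilon$, the infected inflow is of order $\varepsilon^2$, and the initial state lies in a trapping region close to the dominant mode. If the bifurcation at $\mathcal R_0=1$ is forward, then for fixed scaled prices, small $\varepsilon$ and every horizon, each optimal control is bang-bang with at most two switches per entry point. If it is backward, then for one entry point, an interval of prices and long horizons, the average optimal coverage is partial and no such bound holds.

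We then study a planar tuberculosis model with exogenous reinfection, screening of latent infection and some infectious cases initially present, without any threshold scaling. Optimal controls have infinitely many switches for some data if and only if $\mathcal R_0<1$ and reinfection exceeds the threshold for backward bifurcation.

## 1 Introduction

Prisons concentrate tuberculosis and sexually transmitted infections, and admission is one of the few moments at which every inmate can be tested. A health service must decide what fraction of the new inmates to screen, and when. Gajardo, Riquelme and Vicencio [7] studied this question for one SIS population with linear costs. They showed that optimal strategies are bang-bang, with at most two switches and no singular arc. They chose that model for its tractability, with the intention that the conclusions be examined later in more realistic ones. Real diseases have latency, immunity, risk groups and reinfection, and the phase-plane argument of [7] does not apply to them.

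Our objective is to determine when the two-switch structure survives. Near the epidemic threshold, the answer is given by a quantity that is routinely computed for another purpose: the coefficient whose sign decides whether the bifurcation at $\mathcal R_0=1$ is forward or backward [3, 15].

- For a forward bifurcation, the structure holds exactly, in every dimension and for every horizon (Theorem 1). No monotonicity of the dynamics is required.
- For a backward bifurcation, it fails on an interval of prices (Theorem 2).

Both results use the scaling, trapping condition and initial states of Sections 2 and 3. Some restriction of this kind is necessary, as the SIR model shows (Remark 2).

For a planar form of the tuberculosis model of Feng, Castillo-Chavez and Capurro [5], we obtain a dichotomy at any distance from threshold (Theorem 3). Suppose that $\mathcal R_0<1$ and the bifurcation is backward. Then, for small inflows, low initial prevalence, an interval of prices and long horizons, every optimal control reaches a constant partial coverage in finite time and leaves it through infinitely many switches. For all other disease parameters, if infectious cases are initially present, optimal controls are bang-bang with finitely many switches.

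Earlier switching results for several groups concern immunization in models where the susceptible pool only decreases [4, 11]. See also [12] for a single-switch criterion in minimum time, and [13] for numerically computed bang-bang controls of tuberculosis. Singular perturbation methods [9], applied to SIS control in [2], approximate optimal costs and trajectories, but such approximations do not count switches. Our count uses two second-order tests: a needle variation in the spirit of Jacobson [8], and a variation of the switching times as in [1]. Theorem 2 is a perturbed most rapid approach principle [14].

Infinite switching was discovered by Fuller [6]. Its local theory is in [10, 17], and it is known to arise in bacterial growth [16]. Our proof is global and self-contained. It starts by rewriting the cost as a function of the state alone, a possibility mentioned in [7] for the scalar model. To our knowledge, neither the link with the direction of bifurcation nor a proof of chattering for entry screening has appeared before.

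Section 2 presents the models and Section 3 the assumptions. Section 4 studies extremals and switches. The three theorems are stated and proved in Section 5, and Section 6 concludes.

## 2 Communicable diseases with several compartments

### 2.1 A general model near threshold

Let $z\in\mathbb R^n$ be the deviation of the compartment proportions from the disease-free state. There are $m$ entry points, or classes of entrants, screened with coverages $u=(u_1,\dots,u_m)\in[0,1]^m$. The dynamics is

$$\dot z=F(z,\varepsilon)+\varepsilon^2d(u),\qquad d(u)=d_0-\sum_{i=1}^m u_id_i,$$

where $F$ is $C^3$ near $(0,0)$ and $F(0,\varepsilon)=0$. The threshold is at $\varepsilon=0$. The vector $d_0$ describes the infected inflow, and $d_i$ is the effect of a possibly imperfect test and treatment at entry point $i$. The cost is

$$\int_0^{T/\varepsilon}(q\cdot z+\varepsilon\,c\cdot u)\,dt,\qquad q\in\mathbb R^n,\quad c_i>0 .$$

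In this scaling, importation, linear growth and nonlinear effects are comparable, and so are the two parts of the cost.

Put $X=z/\varepsilon$, multiply time by $\varepsilon$, and write $A=D_zF(0,0)$. The problem becomes that of minimizing, over measurable controls,

$$J(u)=\int_0^T(q\cdot X+c\cdot u)\,dt,\qquad \dot X=\varepsilon^{-1}AX+G_\varepsilon(X)+d(u),\tag{1}$$

where $G_\varepsilon(X)=\varepsilon^{-2}\big(F(\varepsilon X,\varepsilon)-\varepsilon AX\big)$. By Taylor's formula, $G_\varepsilon=G_0+O(\varepsilon)$ in $C^2$ on bounded sets, with

$$G_0(X)=\partial_\varepsilon D_zF(0,0)X+\tfrac12D_z^2F(0,0)[X,X].$$

### 2.2 Tuberculosis with exogenous reinfection

Let $E$ and $I$ be the latent and infectious proportions. We take the model of [5] with constant population and with treated individuals fully susceptible. Infected entrants are latent, and $j\in[j_-,j_+]$ is their inflow after screening. Thus $j_+$ means no screening and $j_-$ means full screening. The dynamics and the cost are

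$$\begin{aligned}\dot E&=j+\beta(1-E-I)I-(\rho(I)+\mu)E,\\ \dot I&=\rho(I)E-\nu I,\end{aligned}\qquad\quad \int_0^T\big(I+C(j_+-j)\big)dt,\tag{2}$$

with $\rho(I)=k+p\beta I$ and $\nu=\mu+\gamma$. The rates of transmission $\beta$, reactivation $k$, turnover $\mu$ and recovery $\gamma$ are positive, and $p\ge0$ measures reinfection. We assume $C>0$ and $0\le j_-<j_+\le\mu$. The state space is the invariant triangle $E,I\ge0$, $E+I\le1$. Set

$$\mathcal R_0=\frac{\beta k}{\nu(k+\mu)},\qquad p_0=\frac k\mu\Big(1+\frac k\nu\Big).$$

The bifurcation at $\mathcal R_0=1$ is forward for $p<p_0$ and backward for $p>p_0$ [5]. We return to this model in Section 5.2.

## 3 Assumptions and preliminaries

For problem (1) we make two assumptions.

**Assumption 1.** Zero is an algebraically simple eigenvalue of $A$, and the other eigenvalues have negative real part. Its right and left eigenvectors $v$ and $\ell$ can be normalized so that $\ell\cdot v=q\cdot v=1$, and then $\delta_i:=\ell\cdot d_i>0$ for $i=1,\dots,m$.

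Define

$$a=\tfrac12\,\ell\cdot D_z^2F(0,0)[v,v],\qquad b=\ell\cdot\partial_\varepsilon D_zF(0,0)v,\qquad f(x)=bx+ax^2 .$$

The bifurcation is *forward* if $a<0$ and *backward* if $a>0$ [3, 15]. Let $j(u)=\ell\cdot d(u)$, with range $[j_-,j_+]$.

**Assumption 2.** There are $x_-<x_+$ with $f(x_-)+j_->0>f(x_+)+j_+$.

When $a<0$, this holds with $x_+$ arbitrarily large if $j_->0$, or if $j_-=0$ and $b\ne0$. When $a>0$, it holds if $b<0$ and $4aj_+<b^2$, that is, if importation does not destroy the low-prevalence equilibrium. Each polynomial $f+j_\pm$ has exactly one zero $r_\pm$ in $(x_-,x_+)$. We have $r_-<r_+$ and $f'(r_\pm)<0$.

Write $X=xv+y$ with $x=\ell\cdot X$. Fix any $M>0$. An initial state is *admissible* if

$$x(0)\in[x_-,x_+],\qquad |y(0)|\le M\varepsilon .$$

The second condition says that the fast modes have relaxed, as they have at a steady state.

**Remark 1.** Consider groups $g$ of constant size, each with one susceptible class, mass-action incidence and any number of latent, infectious and immune stages. At threshold,

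$$F(z,0)=Vz+\sum_g\pi_g\,(1-\mathbf 1_g\cdot z)(\beta_g\cdot z).$$

Here $V$ contains progression, transfer and release, $\mathbf 1_g\cdot z$ is the nonsusceptible proportion of group $g$, and $\pi_g,\beta_g\ge0$. If the infected compartments form an irreducible block, the Perron–Frobenius theorem gives the spectral part of Assumption 1, with $v,\ell\ge0$ positive on that block. Hence $a=-\sum_g(\ell\cdot\pi_g)(\mathbf 1_g\cdot v)(\beta_g\cdot v)<0$, and all these models are forward. The problem of [7] is the case $n=m=1$, $F=\varepsilon bz+az^2$, in which (1) does not depend on $\varepsilon$.

Until the end of Section 5.1, Assumptions 1 and 2 hold, initial states are admissible and $\varepsilon$ is small. The positive constants $K,\kappa$ may change from line to line. These constants, those in $O(\cdot)$, and the smallness required of $\varepsilon$ are **independent of $T$, the control and the initial state**. We fix $\theta>0$ and an inner product on $\ker\ell$ such that $\langle Ay,y\rangle\le-3\theta\|y\|^2$.

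**Lemma 1.** *For every control, $x(t)\in[x_-,x_+]$, $y=O(\varepsilon)$, $\dot X=O(1)$, and*

$$\dot x=f(x)+j(u)+O(\varepsilon),\qquad \int_s^tf'(x)\,dr\le K-\kappa(t-s)\quad(s\le t).\tag{3}$$

*Proof.* While $x$ is in a fixed neighborhood of $[x_-,x_+]$ and $\|y\|\le1$, we have $\frac d{dt}\|y\|\le-3\theta\|y\|/\varepsilon+K$. Thus $y=O(\varepsilon)$, which gives the equation for $x$. By Assumption 2, $x$ cannot leave $[x_-,x_+]$, so these bounds hold for all times. Since $AX=Ay$, the velocity $\dot X$ is bounded.

The affine function $f'$ is at most $-\kappa$ on a small neighborhood of $[r_-,r_+]$. Outside this neighborhood, $x$ moves towards it with speed bounded below. So $x$ enters it in bounded time and stays there. ∎

Let $\Phi(t,s)$ be the transition matrix of $\mathcal A(t)=\varepsilon^{-1}A+DG_\varepsilon(X(t))$. The error in the next lemma is *relative* to the decay of the solution. This is what allows arbitrarily long horizons.

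**Lemma 2.** *For $s\le t$,*

$$\Phi(t,s)=\phi(t,s)\Big[v\ell^\top+O\big(\varepsilon+e^{-\theta(t-s)/\varepsilon}\big)\Big],\qquad \phi(t,s)=\exp\int_s^t\big(f'(x)+O(\varepsilon)\big)dr .$$

*In particular, $e^{-K(t-s)}\le\phi(t,s)\le Ke^{-\kappa(t-s)}$.*

*Proof.* See the Appendix. ∎

## 4 Study of the optimal control problem

### 4.1 Pontryagin extremals

Optimal controls exist for (1) and (2) by Filippov's theorem. The final state is free, so the maximum principle holds in normal form. For (1), define

$$-\dot\lambda=q+\mathcal A^\top\lambda,\qquad\lambda(T)=0,\qquad\psi_i=d_i\cdot\lambda-c_i .$$

An optimal control satisfies $u_i=1$ where $\psi_i>0$ and $u_i=0$ where $\psi_i<0$, up to null sets.

Let $S(t)$ be the Hessian of $\lambda(t)\cdot G_\varepsilon$ at $X(t)$, and set

$$\Lambda=v\cdot\lambda,\qquad\sigma=\dot\Lambda,\qquad P(s,t)=\int_s^t\Phi(r,s)^\top S(r)\Phi(r,s)\,dr .$$

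Differentiating the adjoint equation gives $-\ddot\lambda=\mathcal A^\top\dot\lambda+S\dot X$. Hence

$$\dot\lambda(s)=\Phi(t,s)^\top\dot\lambda(t)+\int_s^t\Phi(r,s)^\top S(r)\dot X(r)\,dr .\tag{4}$$

**Lemma 3.** *The functions $\lambda$ and $\dot\lambda$ are $O(1)$, $\sigma$ is $K$-Lipschitz, and:*

1. *$\lambda=\Lambda\ell+O(\varepsilon)$ and $\Lambda(t)=\int_t^T\phi(s,t)\,ds+O(\varepsilon)$.*
2. *$\dot\lambda=\sigma\ell+O(\varepsilon+e^{-\theta(T-t)/\varepsilon})$ and $\sigma=-1-f'(x)\Lambda+O(\varepsilon)$.*
3. *$P(s,t)=2a\,\pi(s,t)\,\ell\ell^\top+O(\varepsilon)$, where $0\le\pi\le K$ and $\pi(s,T)\ge\kappa\min\{1,T-s\}^2$.*

*Proof.* Insert Lemma 2 in $\lambda(t)=\int_t^T\Phi(s,t)^\top q\,ds$. The error integrates to $O(\varepsilon)$, which proves point 1. In particular $\lambda$ and $S$ are bounded.

Take $t=T$ in (4), where $\dot\lambda(T)=-q$. By Lemma 2, $\dot\lambda$ is a bounded multiple of $\ell$ up to the error in point 2. The product with $v$ identifies this multiple. Since $Av=0$, we have exactly $\sigma=-1-\lambda\cdot DG_\varepsilon(X)v$. This gives the expansion of $\sigma$ and its Lipschitz bound.

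Finally, $v\cdot Sv=2a\Lambda+O(\varepsilon)$. Lemma 2 then gives point 3 with

$$\pi(s,t)=\int_s^t\phi(r,s)^2\int_r^T\phi(r',r)\,dr'\,dr .\qquad∎$$

Since $\psi_i(T)=-c_i$ and $\dot\lambda$ is bounded, there is a uniform $\tau>0$ such that

$$\psi_i(t)<0\quad\text{for all } i\text{ and all }t\ge T-\tau .\tag{5}$$

We also need a formula for the increment of the cost. Let $(\tilde X,\tilde u)$ be another trajectory on $[s,T]$, and put $\Delta=\tilde X-X$. Integrating $\frac d{dt}(\lambda\cdot\Delta)$ shows that the difference of the costs on $[s,T]$ equals

$$\lambda(s)\cdot\Delta(s)+\int_s^T\Big[\lambda\cdot\big(G_\varepsilon(\tilde X)-G_\varepsilon(X)-DG_\varepsilon(X)\Delta\big)-\sum_i\psi_i(\tilde u_i-u_i)\Big]dt.\tag{6}$$

In particular, with the control frozen, the cost on $[s,T]$ has gradient $\lambda(s)$ and Hessian $P(s,T)$ with respect to the state at time $s$.

### 4.2 Switches in the forward case

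**Proposition 1.** *Let $a<0$ and let $u$ be optimal. At every zero $t_0$ of $\psi_i$, we have $|\sigma(t_0)|\ge\kappa$, and $\dot\psi_i(t_0)$ is nonzero with the sign of $\sigma(t_0)$.*

*Proof.* By (5), $t_0<T-\tau$. Lemma 3 gives $Q:=d_i\cdot P(t_0,T)d_i\le-\kappa$.

Fix $\varepsilon$ and $T$, and let $h\downarrow0$. On $[t_0,t_0+h]$, replace $u_i$ by $0$ or by $1$, choosing the value for which $h':=\int|\tilde u_i-u_i|\ge h/2$. The variation has one sign. Therefore $\Delta=O(h)$ everywhere, and

$$\Delta(t)=\pm h'\,\Phi(t,t_0)d_i+O(h^2)\qquad(t\ge t_0+h).$$

By (6),

$$0\le J(\tilde u)-J(u)\le\tfrac12h'^2Q+hh'|\dot\psi_i(t_0)|+o(h^2).$$

Thus $|\dot\psi_i(t_0)|\ge|Q|/4$. Since $\dot\psi_i(t_0)=\delta_i\sigma(t_0)+O(\varepsilon)$, the result follows. ∎

So $u$ is bang-bang with finitely many switching times in $(0,T)$. Each of them is either an *opening*, where $\sigma\ge\kappa$ and coverages can only increase, or a *closing*, where $\sigma\le-\kappa$ and they can only decrease. Since $\sigma$ is uniformly Lipschitz, openings and closings are at least $\kappa$ apart.

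**Proposition 2.** *Let $a<0$ and let $u$ be optimal. Then no closing precedes an opening.*

*Proof.* Otherwise there are consecutive switching times $s_1<t_1$, with $s_1$ a closing and $t_1$ an opening. By (5), there is a first closing $t_2>t_1$. Let $s_2\ge t_1$ be the switching time just before it, which is an opening. The control is constant on each arc $(s_i,t_i)$, $i=1,2$, and these arcs have length at least $\kappa$.

*Velocities at the ends of the arcs.* On arc $i$ we have $\dot X(r)=\Phi(r,s_i)\dot X(s_i^+)$. The product of (4) with $v$ gives

$$\sigma(s_i)-\phi(t_i,s_i)\sigma(t_i)=2a\,\pi(s_i,t_i)\,\dot x(s_i^+)+O(\varepsilon).$$

The left side is at most $-\kappa$ for $i=1$ and at least $\kappa$ for $i=2$. Since $a<0$ and $0\le\pi\le K$, we obtain $\dot x(s_1^+)\ge\kappa$ and $\dot x(s_2^+)\le-\kappa$. By Lemma 2,

$$V_i:=\dot X(t_i^-)=\alpha_i\big(v+O(\varepsilon)\big),\qquad 0<\alpha_1\le K,\quad -K\le\alpha_2<0 .\tag{7}$$

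The numbers $\alpha_i$ may be exponentially small, but we will not need a lower bound on their size.

*Second variation.* Let $\Gamma(h_1,h_2)$ be the cost obtained by lengthening arc $i$ by $h_i$, while all other arcs keep their durations. This function is $C^2$ near the origin. Let $W_i(\zeta)$ be the cost of applying the controls that follow $t_i$, starting from the state $\zeta$. Let $u^i$ and $\mathcal F_i$ be the control and the vector field on arc $i$. Define

$$H_i(\zeta)=q\cdot\zeta+c\cdot u^i+\nabla W_i(\zeta)\cdot\mathcal F_i(\zeta).$$

Then $\partial_1\Gamma(h_1,0)$ is the value of $H_1$ at the end of arc 1, and $\partial_2\Gamma(h_1,h_2)$ is the value of $H_2$ at the end of arc 2. By (6) and Lemma 3,

$$\Omega_i:=\nabla H_i(X(t_i))=P(t_i,T)V_i-\dot\lambda(t_i)=\big(2a\,\pi(t_i,T)\alpha_i-\sigma(t_i)\big)\ell+O(\varepsilon).$$

The coefficient of $\ell$ is at most $-\kappa$ for $i=1$ and at least $\kappa$ for $i=2$. Together with (7) and Lemma 2, this gives, at the origin,

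$$\Gamma_{11}=\Omega_1\cdot V_1<0,\qquad\Gamma_{22}=\Omega_2\cdot V_2<0,\qquad\Gamma_{12}=\Omega_2\cdot\Phi(t_2,t_1)V_1>0 .$$

The variation $(h,-h)$ preserves the horizon, so $h\mapsto\Gamma(h,-h)$ has a minimum at $0$. But its second derivative there is $\Gamma_{11}-2\Gamma_{12}+\Gamma_{22}<0$, a contradiction. ∎

## 5 Optimal strategies

### 5.1 General models near threshold

We distinguish the two directions of bifurcation.

**Theorem 1 (forward).** *Suppose that Assumptions 1 and 2 hold and $a<0$. Fix the prices $c_i>0$ and $M$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every $T>0$ and every admissible initial state, each optimal control of (1) has the following properties.*

1. *Each $u_i$ is almost everywhere the indicator of one interval, possibly empty, that ends before $T$. In particular, it has at most two switches.*
2. *All openings precede all closings.*
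3. *If $c_i/\delta_i<c_{i'}/\delta_{i'}$, the screening interval of entry point $i$ contains that of $i'$.*

**Theorem 2 (backward).** *Suppose that Assumptions 1 and 2 hold, $a>0$ and $m=1$. Fix $M$, and let $C=c_1/\delta_1$ belong to the nonempty interval*

$$|f'(r_-)|^{-1}<C<|f'(r_+)|^{-1}.$$

*Define $\bar x\in(r_-,r_+)$ and $\bar u\in(0,1)$ by $1+Cf'(\bar x)=0$ and $f(\bar x)+j(\bar u)=0$. There are $\varepsilon_0,L,K>0$ such that, for $0<\varepsilon<\varepsilon_0$, $T>2L$ and every admissible initial state, each optimal solution satisfies*

$$|x(t)-\bar x|\le K\varepsilon,\qquad\Big|\int_s^t(u-\bar u)\,dr\Big|\le K\varepsilon(1+t-s)\qquad(L\le s\le t\le T-L).\tag{8}$$

*Either $u$ is not bang-bang, or it has at least $(T-2L)/(K\varepsilon)-1$ switches.*

*Proof of Theorem 1.* Points 1 and 2 follow from Propositions 1 and 2 and from (5). Point 3 follows from $\psi_i/\delta_i=\Lambda-c_i/\delta_i+O(\varepsilon)$. ∎

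*Proof of Theorem 2.* Put $\chi=\psi_1/\delta_1=\Lambda-C+O(\varepsilon)$. By Lemma 3,

$$\dot\chi+f'(x)\chi=-2aC(x-\bar x)+O(\varepsilon)\qquad\text{on }[0,T-\tau].$$

Choose $K_1$ so that the right side is positive when $x\le\bar x-K_1\varepsilon$ and negative when $x\ge\bar x+K_1\varepsilon$.

*If $x(t)\le\bar x-K_1\varepsilon$, then $\chi(t)<0$.* Otherwise $t<T-\tau$, and $\chi>0$ just after $t$. While $\chi>0$ we have $u=1$. Since $f(\bar x)+j_-<0$, the variable $x$ then stays at most $\bar x-K_1\varepsilon$, so $\chi\exp\int f'(x)$ increases. Hence $\chi(T-\tau)>0$, contrary to (5).

*If $x(t)\ge\bar x+K_1\varepsilon$ and $t\le T-L$ with $L$ large, then $\chi(t)>0$.* Otherwise the symmetric argument and (5) give $\chi<0$ and $u=0$ on $(t,T]$. By (3), there is a uniform $L_1$ such that $x\ge\hat x:=(\bar x+r_+)/2$ after time $t+L_1$. Since $f'$ is increasing,

$$\chi(t+L_1)\ge\int_0^{L-L_1}e^{(f'(\hat x)-K\varepsilon)s}\,ds-C-K\varepsilon .$$

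As $|f'(\hat x)|^{-1}>C$, this is positive for $L$ large and $\varepsilon$ small, a contradiction.

These two statements and (3) show that, before $T-L$, the variable $x$ moves towards $\bar x$ with speed at least $\kappa$ whenever $|x-\bar x|\ge K_1\varepsilon$. Enlarging $L$ gives the first bound in (8). On $[L,T-L]$ we then have $\dot x=-\delta_1(u-\bar u)+O(\varepsilon)$, and integration gives the second. Consequently, any subinterval of $[L,T-L]$ on which $u\equiv0$ or $u\equiv1$ has length $O(\varepsilon)$. ∎

**Remark 2.** Theorem 1 does not extend to all forward models far from threshold. Take the SIR model

$$\dot I=j+\beta(1-I-R)I-(\mu+\gamma)I,\qquad \dot R=\gamma I-\mu R,$$

with $\beta=2(\mu+\gamma)$ and the cost in (2) with $C=1/(\mu+\gamma)$. Start at the endemic equilibrium for $j=0$, where the Jacobian is $\left(\begin{smallmatrix}-\mu&-\mu\\ \gamma&-\mu\end{smallmatrix}\right)$. For fixed $T$ and $j_+\to0$, the switching function converges uniformly to

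$$-\int_{T-t}^\infty e^{-\mu s}\cos(\sqrt{\mu\gamma}\,s)\,ds .$$

This function changes sign at intervals of length $\pi/\sqrt{\mu\gamma}$. Taking $T$ large and then $j_+$ small forces any prescribed number of switches.

### 5.2 The tuberculosis model

For (2), the constant inflow that sustains the prevalence $I$ at equilibrium is

$$\mathcal J(I)=\nu I\Big(1+\frac{\mu+\beta I}{\rho(I)}\Big)-\beta I(1-I).$$

Differentiation gives

$$\mathcal J'(0)=\frac{\nu(k+\mu)}k(1-\mathcal R_0),\quad\ \mathcal J''(I)=2\beta\Big(1+\frac{\nu k(k-p\mu)}{\rho(I)^3}\Big),\quad\ \mathcal J''(0)=\frac{2\beta\nu\mu}{k^2}(p_0-p).\tag{9}$$

So $\mathcal J''$ is positive if $p\mu\le k$, and strictly increasing otherwise.

**Theorem 3.**

1. *Suppose that $\mathcal R_0\ge1$ or $p\le p_0$. For all $j_\pm$, $C$, $T$ and all initial states with $I(0)>0$, every optimal control of (2) is bang-bang with finitely many switches.*

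2. *Suppose that $\mathcal R_0<1$ and $p>p_0$. Let $j_+=\mathcal J(I_1)$, where $I_1>0$ and $E_1=\nu I_1/\rho(I_1)$ satisfy*
$$\mathcal J'(I_1)>0>\mathcal J''(I_1),\qquad 2I_1+(1+p)E_1\le1 .\tag{10}$$
*Every sufficiently small $j_+>0$ has this form. Let $C=1/\mathcal J'(\bar I)$, where $\bar I\in(0,I_1)$ and $\bar j:=\mathcal J(\bar I)>j_-$. These prices form a nonempty open interval. There is $L>0$ such that, for $T>2L$ and every initial state in $\mathcal Q=[0,E_1]\times[0,I_1]$, each optimal control has the following properties.*
   - *It equals $\bar j\in(j_-,j_+)$, with $I\equiv\bar I$, on an interval $[t_a,t_b]\supseteq[L,T-L]$, where $t_b<T$.*
   - *It alternates infinitely often between $j_-$ and $j_+$ in every right neighborhood of $t_b$.*
   - *It does the same in every left neighborhood of $t_a$, unless the initial state is the equilibrium with $I=\bar I$.*

We first prove two lemmas. Introduce $\xi=\int_0^Ids/\rho(s)$, and regard the following as functions of $\xi$:

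$$B=\rho+\mu+\beta I+\nu k/\rho>0,\qquad g=\mathcal J(I),\qquad U=I-C\mathcal J(I).$$

**Lemma 4.** *The dynamics (2) is equivalent to*

$$\ddot\xi+B(\xi)\dot\xi+g(\xi)=j .\tag{11}$$

*On any time interval, the cost differs from $\int U(\xi)\,dt$ by a constant and by a difference of values of one smooth function of the state at the two ends. Along an optimal trajectory there is $\psi\in C^3$ such that*

$$\ddot\psi-B(\xi)\dot\psi+g'(\xi)\psi=U'(\xi),\qquad\psi(T)=-C,\tag{12}$$

*with $j=j_-$ where $\psi>0$ and $j=j_+$ where $\psi<0$. The following quantity is constant:*

$$H=U(\xi)-\dot\psi\dot\xi+\min_{j\in[j_-,j_+]}\psi\,(j-g(\xi)).\tag{13}$$

*Proof.* We have $\dot\xi=E-\nu I/\rho$. Differentiating and eliminating $E$ gives (11). Put $Y=\dot\xi+\int_0^\xi B$. Then $\dot Y=j-g(\xi)$, so $I-Cj=U-C\dot Y$.

Apply the maximum principle in the coordinates $(\xi,Y)$, with Hamiltonian

$$I-Cj+\lambda_1\Big(Y-\int_0^\xi B\Big)+\lambda_2(j-g).$$

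Set $\psi=\lambda_2-C$. The adjoint equations give $\lambda_1=-\dot\psi$ and (12). Since $\xi\in C^1$, we have $\psi\in C^3$. The minimized Hamiltonian is (13), and it is constant because the problem is autonomous. ∎

We will use an elementary fact. Let $w$ solve $\ddot w+a_1(t)\dot w+a_0(t)w=\varphi$ with bounded coefficients and $w(t^*)=\dot w(t^*)=0$. By variation of constants, for $t$ close to $t^*$ on either side,

$$w(t)=\int_{t^*}^t(t-s)\,\mathcal G(t,s)\,\varphi(s)\,ds,\qquad\tfrac12\le\mathcal G\le2 .\tag{14}$$

In particular, $w$ inherits the sign of $\varphi$ when that sign is constant.

**Lemma 5.** *Under the hypotheses of point 2 of Theorem 3, there is $L$ such that every optimal trajectory starting in $\mathcal Q$ satisfies $I\equiv\bar I$ on $[L,T-L]$ when $T>2L$.*

*Proof.* The box $\mathcal Q$ is invariant. Indeed, on the face $E=E_1$,

$$\dot E\le j_++\beta I\big(1-I-(1+p)E_1\big)-(k+\mu)E_1 .$$

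By (10), the right side is nondecreasing for $I\le I_1$, and it vanishes at $I_1$. The signs on the other three faces are immediate.

By (9) and (10), $\mathcal J''<0<\mathcal J'$ on $[0,I_1]$. Let $\bar\xi$ correspond to $\bar I$, and put $y=\xi-\bar\xi$. In $\mathcal Q$,

$$y\,(g-\bar j)\ge\kappa y^2,\qquad yU'(\xi)\ge\kappa y^2,\qquad\kappa y^2\le U(\xi)-U(\bar\xi)\le Ky^2,\qquad|\ddot y|\le K.\tag{15}$$

*An integral bound.* Under the constant control $\bar j$,

$$\frac d{dt}\Big[\frac{\dot y^2}2+\int_{\bar\xi}^\xi(g-\bar j)\Big]=-B\dot y^2,\qquad\frac d{dt}\Big[y\dot y+\int_{\bar\xi}^\xi(s-\bar\xi)B(s)\,ds\Big]=\dot y^2-y(g-\bar j).$$

Both brackets are bounded. The first identity therefore bounds $\int\dot y^2$, and the second bounds $\int y^2$. Comparing with this control and using Lemma 4 and (15), every optimal trajectory satisfies $\int_0^Ty^2\le K_0$, uniformly in $T$ and in the initial state.

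*Good times.* If $\int y^2\le h^5$ on an interval of length $h$, then on that interval

$$|y|\le K_1h^2,\qquad|\dot y|\le K_1h .\tag{16}$$

Indeed, the rescaled function $h^{-2}y(h\,\cdot)$ has bounded $L^2$ norm and bounded second derivative on an interval of length one. Call a time *$h$-good* if (16) holds there. We claim that there are $h_0,K_2>0$ such that

$$\int_s^ty^2\le K_2h^5\quad\text{whenever } h\le h_0,\ t-s\ge1,\text{ and } s,t\text{ are } h\text{-good}.\tag{17}$$

Take $\Theta\ge1$. On $[s,s+\Theta h]$, let $\tilde y$ be the cubic joining $(y(s),\dot y(s))$ to $(0,0)$. Define it in the same way on $[t-\Theta h,t]$, and set $\tilde y=0$ in between. Then

$$|\tilde y|\le K\Theta h^2,\qquad|\dot{\tilde y}|\le Kh,\qquad|\ddot{\tilde y}|\le K/\Theta .$$

The control given by (11) is $\bar j+O(\Theta^{-1}+h+\Theta h^2)$. It is admissible if we fix $\Theta$ large and then $h_0\le1/(2\Theta)$ small. The end states are unchanged, so Lemma 4 and (15) give $\int_s^ty^2\le K\int_s^t\tilde y^2$. This proves (17).

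*Iteration.* Let $h_n=2^{-n}h_0$, fix an integer $N\ge\max\{32K_2,K_0h_0^{-5}\}$, and put $L=2Nh_0+1$. The bound

$$\int_{s_n}^{t_n}y^2\le Nh_n^5$$

holds for $n=0$ with $[s_0,t_0]=[0,T]$. Suppose it holds for $n$. Among the first $N$ subintervals of length $h_n$, one carries an integral at most $h_n^5$, and the same is true of the last $N$. So there are $h_n$-good times $s_{n+1}\le s_n+Nh_n$ and $t_{n+1}\ge t_n-Nh_n$. They are at least one unit apart, since $\sum Nh_n=L-1$. By (17), the bound holds for $n+1$.

All these intervals contain $[L,T-L]$, so $y$ vanishes there. ∎

*Proof of Theorem 3, point 1.* We have $I>0$ throughout. At a critical point of $U$ with $I>0$, we have $\mathcal J'(I)=1/C>0$ and $U''=-C\rho^2\mathcal J''(I)$. We claim that $\mathcal J''(I)>0$. If $p\le p_0$, this follows from (9). If $\mathcal R_0\ge1$, then $\mathcal J'(0)\le0<\mathcal J'(I)$. So $\mathcal J''$ is positive somewhere in $(0,I)$, and hence at $I$. Thus every such critical point is a nondegenerate maximum of $U$.

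Suppose that zeros of $\psi$ accumulate at $t^*$ from one side, and work on that side. By Rolle's theorem, $\psi$ and its first three derivatives vanish at $t^*$. By (12), $\xi^*=\xi(t^*)$ is a critical point of $U$ and $\dot\xi(t^*)=0$. Therefore $H=U(\xi^*)$.

Put $y=\xi-\xi^*$. Zeros of $y$ also accumulate at $t^*$, since otherwise (12) and (14) would give $\psi$ a strict sign. It follows that $g(\xi^*)\in[j_-,j_+]$, since otherwise (11) would give $\ddot y$ a strict sign.

Take a zero $t'$ of $y$ close to $t^*$, and suppose that $y\not\equiv0$ between them. At a time where $|y|$ is maximal on that interval, $\dot\xi=0$. Also $|\psi|\le K|t'-t^*|^2|y|$ there, by (14). So (13) gives

$$\kappa y^2\le U(\xi^*)-U(\xi)=\min_j\psi\,(j-g(\xi))\le\psi\,\big(g(\xi^*)-g(\xi)\big)\le K|t'-t^*|^2y^2 .$$

This is impossible for $t'$ close enough to $t^*$. Hence $\xi\equiv\xi^*$ on a one-sided neighborhood of $t^*$.

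By compactness, $[0,T]$ splits into finitely many intervals, inside each of which either $\psi$ has no zero or $\xi$ equals a critical point $\xi^*$. In the second case $j\equiv g(\xi^*)$. If this value were in $(j_-,j_+)$, adding a small smooth bump to $\xi$ would be admissible by (11). It would lower $\int U$ without changing the end states, contrary to Lemma 4. So $j$ equals $j_-$ or $j_+$ on each interval. ∎

*Proof of Theorem 3, point 2.* By (9), $\mathcal J'(0)>0>\mathcal J''(0)$, so (10) holds for all small $I_1$. Since $\mathcal J(0)=0$ and $\mathcal J''<0<\mathcal J'$ on $[0,I_1]$, the assertions on $j_+$ and on the prices follow.

Keep the notation of Lemma 5. Let $[t_a,t_b]$ be the maximal interval containing $[L,T-L]$ on which $y=0$. There $j=\bar j$ is interior, so $\psi=0$. Since $\psi(T)=-C$, we have $t_b<T$. Also $t_a>0$ unless the initial state is the equilibrium.

Let $t^*$ be $t_b$, or $t_a$ if it is positive. Then $y,\dot y,\psi,\dot\psi$ all vanish at $t^*$. Suppose that $\psi\ge0$ on a one-sided neighborhood of $t^*$ outside $[t_a,t_b]$. Where $\psi>0$, we have $j=j_-<\bar j$. Almost everywhere on $\{\psi=0\}$ we have $\dot\psi=\ddot\psi=0$, so $y=0$ by (12) and (15). Then also $\dot y=\ddot y=0$ and $j=\bar j$ almost everywhere on this set. Thus $j\le\bar j$ on the neighborhood.

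Equation (11) reads $\ddot y+B\dot y+a_0(t)y=j-\bar j$ with $a_0$ bounded. By (14), $y\le0$ near $t^*$, and so $U'(\xi)\le0$. By maximality, $y$ does not vanish identically on any such neighborhood. Applying (14) to (12) now gives $\psi<0$, a contradiction.

The case $\psi\le0$ is symmetric. Therefore $\psi$ takes both signs in every such neighborhood, and the control alternates infinitely often between $j_-$ and $j_+$. ∎

**Remark 3.** Conditions (10) are easy to check. As an uncalibrated illustration, take $\mu=0.5$, $\gamma=1.5$, $k=0.05$, $\beta=10$, $p=0.4$ and $I_1=0.005$. Then $\mathcal R_0\approx0.45$, $p_0\approx0.10$ and $E_1=1/7$, and about $7.8\%$ of entrants are latently infected. With $j_-=0$, point 2 applies to every $C\in(0.084,\,0.21)$.

## 6 Conclusions

Near threshold, under Assumptions 1 and 2 and for admissible initial states, the sign of a nonzero bifurcation coefficient decides whether the strategy found in [7] remains optimal. In the forward case, each entry point needs at most one campaign of full screening, and entry points are ranked by their price per unit of reproductive value removed, $c_i/\delta_i$. In the backward case with one entry point, an interval of prices calls for partial average coverage over long horizons.

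In the planar tuberculosis model with $\mathcal R_0<1$, the same threshold separates finite switching from the possible occurrence of Fuller's phenomenon. For backward models of higher dimension, Theorem 2 does not determine whether partial coverage is achieved by a singular arc or by rapid alternation.

## Appendix: Sensitivity of the flow near threshold

We prove Lemma 2 by the usual Riccati triangularization [9]. Let $N(t)=DG_\varepsilon(X(t))$, which is bounded. Define $w$ and $\eta$ by

$$\dot w=\mathcal A(v+w)-\eta\,(v+w),\qquad\eta=\ell\cdot N(v+w),\qquad w(0)=0 .$$

Then $\frac d{dt}(\ell\cdot w)=-\eta\,\ell\cdot w$, so $w\in\ker\ell$. While $\|w\|\le1$, we have $\frac d{dt}\|w\|\le-3\theta\|w\|/\varepsilon+K$. Hence $w=O(\varepsilon)$ for all times, and $\eta=f'(x)+O(\varepsilon)$. Put $\phi(t,s)=\exp\int_s^t\eta$. Its two bounds follow from the boundedness of $\eta$ and from (3).

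Let $\dot\zeta=\mathcal A\zeta$ with $|\zeta(s)|=1$. Write $\zeta=\alpha(v+w)+\omega$, where $\alpha=\ell\cdot\zeta$ and $\omega\in\ker\ell$. Then

$$\dot\alpha=\eta\alpha+\ell\cdot N\omega,\qquad\dot\omega=\varepsilon^{-1}A\omega+N\omega-(\ell\cdot N\omega)(v+w).$$

For small $\varepsilon$, the second equation and the lower bound on $\phi$ give

$$|\omega(t)|\le Ke^{-2\theta(t-s)/\varepsilon}\le K\phi(t,s)\,e^{-\theta(t-s)/\varepsilon}.$$

The first equation then gives $\alpha(t)=\phi(t,s)\big(\ell\cdot\zeta(s)+O(\varepsilon)\big)$. Substituting both estimates in $\zeta=\alpha(v+w)+\omega$ proves the lemma. ∎
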